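# Which Candidate Support Is Best? Sharp Margins for Jointly Sparse Blind Deconvolution

Claude

*Autonomous unpublished manuscript*

## Abstract

In jointly sparse blind deconvolution, an inverse filter can be fitted by concentrating its output energy on a candidate support. The true support looks like the ideal candidate, and a recent method trains a network to predict it. We ask which candidate is actually best. Noise tolerance is governed by the margin between the candidate's two largest overlaps with shifts of the support. A true support of size $K$ can have margin $O(1/K)$ and give a wrong answer at signal-to-noise ratio $o(K)$, even with infinitely many channels. We prove that, for prime length $N$, every support of size $N^\alpha$ has a weighted candidate with margin at least $(1-\alpha)/2$. This constant is asymptotically optimal for every $\alpha$. For fixed $\alpha<1$, a candidate on $O(\log N)$ points therefore recovers the support exactly at constant per-frequency signal-to-noise ratio. The proof rests on a sharp inequality for exits from subsets of cyclic groups. Classical unique-difference theorems give a constant margin only for $K=O(\log N)$.

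## 1 Introduction

Blind deconvolution becomes tractable when several inputs pass through one kernel and are active at the same locations. Jointly sparse blind deconvolution (JSBD) considers

$$y_\ell=g\circledast x_\ell+w_\ell,\qquad \ell=1,\dots,L, \tag{1}$$

with circular convolution on $\mathbb Z_N$. The signals share a support $S$ of size $K$, where $2\le K<N$. The unnormalized discrete Fourier transform $\widehat g=\mathcal Fg$ has no zeros. Recovery is understood up to scale and circular shift.

The QuIR method (Anonymous, 2027) decodes a candidate $T$ from a learned estimate of the support autocorrelation. It then chooses the inverse filter that leaves the smallest fraction of energy outside $T$. Its training target is computed from the true support. Yet in one of its diagnostics, 607 of 895 incorrect candidates still produce the correct final support. This suggests a question about the target itself: **which candidate is best, and how good is the best candidate for the worst support?**

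We allow a candidate to be any probability vector $\omega$ on $\mathbb Z_N$, and identify a set with its uniform distribution. Its *overlaps* are

$$o_\omega[\tau]=\omega(S+\tau),\qquad \tau\in\mathbb Z_N. \tag{2}$$

Its *margin* $\Gamma(\omega)$ is the largest overlap minus the second largest, counted with multiplicity. Put $\Gamma^\star(S)=\max_\omega\Gamma(\omega)$. For an interval with $K\le N/2$, the true support has margin $1/K$, while its two endpoints have margin $1/2$. A general subset of a cyclic group has no endpoints, so it is unclear whether any comparable choice exists.

Let $p$ be the least prime factor of $N$. Our main result is that, uniformly for $2\le p^\alpha<p$,

$$\min_{|S|\le p^\alpha}\Gamma^\star(S)=\frac{1-\alpha}{2}+O\!\left(\frac1{\sqrt{\log p}}\right). \tag{3}$$

The lower bound holds with no error term. Logarithms are natural throughout.

**Contributions.** First, we prove (3) through an exit inequality that holds for every set and every step distribution. For arbitrary $N$, we also show that near-periodicity determines the best margin up to a factor $N^{o(1)}$. Second, we construct small candidates. This bounds the *anchor number* introduced with QuIR for every $K<p$. Third, we show that $1/\Gamma(\omega)$ is the order of the signal-to-noise ratio (SNR) that the solver needs for a candidate inside the support. A good candidate can be selected from the observed eigengap alone.

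**Related work.** Aperiodicity of $S$ is the qualitative condition behind identifiability (Li et al., 2017) and behind the population landscape of Wang et al. (2026). It is equivalent to $\Gamma^\star(S)>0$. The guarantees for QuIR are conditional on an eigengap, and its anchor number is bounded when $S$ has a unique difference.

A unique difference gives a two-point candidate of margin $1/2$. One exists when $2^{K-1}<p$ (Browkin et al., 1976; Lev, 2008), but some sets of size $O(\log p)$ have none (Straus, 1976). The closest results we know beyond that range are those of Łuczak and Schoen (2008) and Croot and Schoen (2009). Lemma 3 of the latter shrinks a set of competing shifts by a factor $20(\log K)^2/\log p$, and is iterated to isolate one shift. It gives a gain only for $K\le\exp(O(\sqrt{\log p}))$. We borrow the iteration and obtain a gain for every $K<p$. Deterministic sampling (Vishkin, 1991) distinguishes shifts with logarithmically many positions, but may test both zeros and ones of a pattern. A candidate support rewards only the ones.

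Our analytic tool is a case of the correlation inequality of Ginibre (1970). Price (2017) proved it for heat kernels on abelian Cayley graphs, using an inequality of Regev and Stephens-Davidowitz (2017). Our passage from $S$ to $S\cap(S+z)$ is in the spirit of Katz and Koester (2010). To our knowledge, the exit inequality and the formula (3) are new.

## 2 Recovery from a Weighted Candidate

### 2.1 Candidate design

Translate a candidate so that its largest overlap occurs at $\tau=0$. Then

$$o_\omega[0]-o_\omega[\tau]\le\omega\big(S\setminus(S+\tau)\big).$$

Restricting $\omega$ to $S$ and renormalizing therefore cannot decrease its margin. By the minimax theorem,

$$\Gamma^\star(S)=\max_{\omega\text{ on }S}\ \min_{a\ne0}\ \omega\{s:s+a\notin S\}
=\min_\mu\ \max_{s\in S}\ \mu\{a:s+a\notin S\}, \tag{4}$$

where $\mu$ ranges over probability vectors on $\mathbb Z_N\setminus\{0\}$. Given a decoded support, the first expression is a linear program for its best weights. The second is the form that we analyze.

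### 2.2 Model-based recovery

For an inverse frequency response $h$, define the row energies and the score

$$e_h[n]=\frac1L\sum_\ell\big|\mathcal F^{-1}(h\odot\widehat y_\ell)[n]\big|^2,\qquad
R_\omega(h)=\frac{\sum_n\omega[n]e_h[n]}{\sum_ne_h[n]}. \tag{5}$$

The solver returns a maximizer $\widehat h_\omega$ of this generalized Rayleigh quotient. For a set $T$, this is exactly the QuIR inverse. The final support consists of the $K$ largest row energies.

Let $\gamma_\omega$ be the gap between the two largest generalized eigenvalues. For a set $T$, it is the QuIR eigengap divided by $|T|$. We measure inverse error through the combined filter $d=\mathcal F^{-1}(\widehat g\odot h)$:

$$\operatorname{err}(h)=1-\|d\|_\infty^2/\|d\|_2^2 .$$

This vanishes precisely at scaled and shifted inverses.

### 2.3 Candidate selection

An *$M$-point candidate* is the empirical distribution of $M$ points, with repetitions allowed. When no decoded support is available, one can select the $M$-point candidate with the largest $\gamma_\omega$. This takes at most $N^M$ eigenvalue computations.

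## 3 Recovery Analysis

We first bound the best margin and the size of a good candidate. We then relate the margin to recovery in both directions. Proofs are in Appendices A–C.

**Exits from a support.** In a finite set of integers, every positive step exits from the maximum and every negative step exits from the minimum. So, for any distribution of nonzero steps, some point has exit probability at least $1/2$. The following inequality quantifies how much of this survives in a cyclic group.

**Proposition 1** (Exit inequality)**.** *Let $S\subseteq\mathbb Z_N$ be nonempty, and let $\mu$ be a probability vector supported on elements of order at least $q\ge2$. Some $s\in S$ satisfies*

$$\mu\{a:s+a\notin S\}\ge\frac12\left(1-\frac{\log|S|}{\log q}\right). \tag{6}$$

For example, consider a Cayley digraph on $\mathbb Z_p$ with $D$ nonzero generators. Every nonempty subgraph of minimum out-degree at least $(1+\theta)D/2$ has at least $p^\theta$ vertices, whatever the generators are. Intervals show that minimum degree cannot be replaced by average degree.

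**The worst-case margin.** By (4), Proposition 1 bounds the margin from below. A construction using digit expansions matches this bound.

**Proposition 2** (Sharp margin)**.** *If $2\le p^\alpha<p$, then*

$$\frac{1-\alpha}2\le\min_{|S|\le p^\alpha}\Gamma^\star(S)\le\frac{1-\alpha}2+\frac8{\sqrt{\log p}}. \tag{7}$$

When $N$ has small prime factors, even a small support can fill a coset. Define

$$\beta(S)=\min_{H\ne\{0\}}\ \max_{s\in S}\frac{|(s+H)\setminus S|}{|H|},$$

where $H$ ranges over subgroups. This is zero exactly when $S$ is periodic. Let $\operatorname{div}(N)$ be the number of divisors of $N$.

**Proposition 3** (Arbitrary signal length)**.** *Every support satisfies*

$$\frac{\beta(S)}{2\operatorname{div}(N)\log N}\le\Gamma^\star(S)\le2\beta(S). \tag{8}$$

For powers of two, these bounds differ by a factor $O(\log^2N)$.

**Small candidates.** For aperiodic $S$, the anchor number $w_{\rm anc}(S,S)$ of Anonymous (2027) is the least size of a set $T\subseteq S$ with $\bigcap_{n\in T}(S-n)=\{0\}$. By the restriction argument in Section 2.1, it is also the least size of an unweighted candidate with positive margin.

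**Proposition 4** (Candidate size)**.** *Let $S$ be aperiodic.*

*(i) For every integer $M\ge16\log K/\Gamma^\star(S)$, some $M$-point candidate in $S$ has margin at least $\Gamma^\star(S)/2$.*

*(ii) If $K=p^\alpha<p$, then*

$$w_{\rm anc}(S,S)\le1+\left\lceil\frac{4\log K}{\log(1/\alpha)}\right\rceil. \tag{9}$$

Thus, for $\alpha$ bounded away from one, an unweighted candidate achieves margin $\Omega(1/\log K)$. For prime $N$, we have $\log(1/\alpha)\ge(N-K)/(N\log N)$. Since each anchor excludes only $N-K$ shifts,

$$\frac{N-1}{N-K}\le w_{\rm anc}(S,S)\le2+\frac{4N\log^2N}{N-K}.$$

The left side is the channel count required by dimension counting in JSBD.

**From margin to final support.** From now on, the active coefficients are $\mathcal{CN}(0,1)$ and the noise entries are $\mathcal{CN}(0,\sigma^2)$, all independent. The per-frequency SNRs and their minimum are

$$\rho_k=\frac{K|\widehat g[k]|^2}{N\sigma^2},\qquad \rho=\min_k\rho_k.$$

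We write $L=\infty$ when the energies in (5) are replaced by their expectations. The letter $C$ denotes an absolute constant.

**Proposition 5** (Uniform recovery)**.** *Suppose $0<\delta\le1/3$, $\rho\ge2/\delta$, and $L\ge C\delta^{-2}(K+\log N)$. With probability at least $1-1/N$, all candidates simultaneously satisfy*

$$|K\gamma_\omega-\Gamma(\omega)|\le6\delta,\qquad \Gamma(\omega)\operatorname{err}(\widehat h_\omega)\le6\delta, \tag{10}$$

*and every candidate with $\Gamma(\omega)\ge24\delta$ gives a shift of $S$ as its final support. For $L=\infty$, these conclusions are deterministic.*

The candidate need not resemble $S$, and it may depend on the data. Moreover, on this event the observable condition $K\gamma_\omega\ge30\delta$ certifies exact recovery.

**Proposition 6** (Blind recovery at constant SNR)**.** *Suppose $0<\eta<1$, $K\le p^{1-\eta}$, $\rho\ge288/\eta$, and $L\ge C\eta^{-2}(K+\log N)$. With $M=\lceil32\log N/\eta\rceil$, the selection rule of Section 2.3 recovers $S$ up to shift with probability at least $1-1/N$.*

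No reflection ambiguity remains, and supports that share an autocorrelation need no separate treatment.

**Necessity of the margin.** The dependence on $1/\Gamma$ is unavoidable for this solver, even for well-conditioned kernels. Write $\kappa(g)=\max_k|\widehat g[k]|/\min_k|\widehat g[k]|$.

**Proposition 7** (Failure at small margin)**.** *Let $K\le N/2$ and let $\omega$ be supported on $S$. If $\rho_0\ge1$ and $48\rho_0\Gamma(\omega)\le1$, there is a kernel with $\kappa(g)\le\sqrt3$ and $\rho\ge\rho_0$ for which every maximizer at $L=\infty$ has $\operatorname{err}(\widehat h_\omega)\ge1/300$.*

## 4 Evaluation on an Explicit Support

We compare two unweighted candidates analytically, with the observations and the solver held fixed. Let $K$ be even, let $N>2K$, and take

$$S=\{0,1,\dots,K\}\setminus\{K/2\}.$$

**Proposition 8** (The true support can fail)**.** *Let $K\to\infty$ and $96\le\rho_0=o(K)$. There are kernels with $\kappa(g)\le\sqrt3$ and $\rho\ge\rho_0$ for which the following holds at $L=\infty$.*

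| candidate | margin | inverse error | final support, up to shift |
|---|---|---|---|
| true support $S$ | at most $2/K$ | tends to $1$ | wrong for large $K$ |
| endpoints $\{0,K\}$ | $1/2$ | at most $24/\rho_0$ | exact |

With the true support, the solver can suppress noise by smoothing, because short shifts cost little overlap. The smoothing fills the hole at $K/2$. With the endpoints, every nonzero shift loses at least half of the overlap.

## 5 Discussion and Conclusion

A candidate serves the inverse solver by distinguishing one shift of the support from all others. For prime $N$, formula (3) determines how well this can be done in the worst case. The true support can be far from optimal, and the linear program (4) corrects this at the level of candidate weights.

Several limits remain. Propositions 7 and 8 concern the solver (5) and are not information-theoretic bounds: subtracting a known noise floor would remove its bias at $L=\infty$. Blind selection takes quasi-polynomial time, and we have not optimized the channel count. The recovery guarantee assumes adequate SNR at every frequency. Finally, we do not know whether (9) can be improved to a constant when $\alpha$ is bounded away from one.

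## AI Use Statement

This paper was written by an AI system. It reports no numerical experiments, and its proofs have not been machine-checked.

## References

Anonymous. QuIR: Quotient-informed recovery network for jointly sparse blind deconvolution. Under review at ICLR, 2027.

J. Browkin, B. Diviš, and A. Schinzel. Addition of sequences in general fields. *Monatshefte für Mathematik*, 82:261–268, 1976.

E. Croot and T. Schoen. On sumsets and spectral gaps. *Acta Arithmetica*, 136, 2009. arXiv:0708.0381.

J. Ginibre. General formulation of Griffiths' inequalities. *Communications in Mathematical Physics*, 16:310–328, 1970.

N. H. Katz and P. Koester. On additive doubling and energy. *SIAM Journal on Discrete Mathematics*, 24(4), 2010.

B. Knaster, C. Kuratowski, and S. Mazurkiewicz. Ein Beweis des Fixpunktsatzes für $n$-dimensionale Simplexe. *Fundamenta Mathematicae*, 14:132–137, 1929.

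V. Koltchinskii and K. Lounici. Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli*, 23(1):110–133, 2017.

V. F. Lev. The rectifiability threshold in abelian groups. *Combinatorica*, 28(4), 2008.

Y. Li, K. Lee, and Y. Bresler. Identifiability in bilinear inverse problems with applications to subspace or sparsity-constrained blind gain and phase calibration. *IEEE Transactions on Information Theory*, 63(2), 2017.

T. Łuczak and T. Schoen. On a problem of Konyagin. *Acta Arithmetica*, 134, 2008.

T. M. Price. An inequality for the heat kernel on an Abelian Cayley graph. *Electronic Communications in Probability*, 22, 2017. arXiv:1612.07306.

O. Regev and N. Stephens-Davidowitz. An inequality for Gaussians on lattices. *SIAM Journal on Discrete Mathematics*, 31(2), 2017.

E. G. Straus. Differences of residues (mod $p$). *Journal of Number Theory*, 8:40–42, 1976.

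U. Vishkin. Deterministic sampling—a new technique for fast pattern matching. *SIAM Journal on Computing*, 20(1):22–40, 1991.

W. Wang, B. Guo, Z. Yang, S. Chen, and J. Shi. Jointly sparse blind deconvolution via Riemannian optimization. arXiv:2608.04465, 2026.

## A The Exit Inequality

We use heat flow to find a point that is rarely the midpoint of a step in both directions. An induction through the support autocorrelation converts this two-sided statement into the one-sided inequality (6).

### A.1 A correlation inequality

Write $\operatorname{cs}(y)=\cos(2\pi y/N)$, $\operatorname{sn}(y)=\sin(2\pi y/N)$, and

$$\Delta_af[x]=\tfrac12\big(f[x+a]+f[x-a]\big)-f[x].$$

For a probability vector $\xi$ of step rates and $t\ge0$, let $\nu_t=\exp(t\sum_a\xi_a\Delta_a)\mathbf 1_{\{0\}}$. This is the law of a symmetric continuous-time random walk. Its transform is

$$\widehat\nu_t[k]=\exp\Big(-t\sum_a\xi_a\big(1-\operatorname{cs}(ka)\big)\Big)>0. \tag{11}$$

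In particular, $\nu_t[0]=\max_x\nu_t[x]>0$. Set $\phi_a(t)=1-\nu_t[a]/\nu_t[0]$.

**Lemma 1** (Ginibre; Price)**.** *Pointwise, $\Delta_a\nu_t\ge-\phi_a(t)\nu_t$.*

*Proof.* We include Ginibre's duplication argument. Draw $k$ with probability proportional to $\widehat\nu_t[k]$, so that $\mathbb E\operatorname{cs}(kx)=\nu_t[x]/\nu_t[0]$. The claim at $x$ says that $\operatorname{cs}(kx)$ and $\operatorname{cs}(ka)$ have nonnegative covariance. That covariance is a positive multiple of

$$\sum_{k,k'}\big(\operatorname{cs}(kx)-\operatorname{cs}(k'x)\big)\big(\operatorname{cs}(ka)-\operatorname{cs}(k'a)\big)\exp\Big(t\sum_b\xi_b\big(\operatorname{cs}(kb)+\operatorname{cs}(k'b)\big)\Big).$$

Fix integer representatives of $x$, $a$ and each $b$. Substitute $k=i+j$ and $k'=i-j$, where $i,j$ both range over $\{0,\dots,N-1\}$ or both over $\{\frac12,\dots,N-\frac12\}$. Every pair $(k,k')$ modulo $N$ occurs exactly twice. With $G(i)=\operatorname{sn}(ix)\operatorname{sn}(ia)$, the summand becomes

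$$4G(i)G(j)\exp\Big(2t\sum_b\xi_b\operatorname{cs}(ib)\operatorname{cs}(jb)\Big).$$

Expanding the exponential writes each of the two double sums as a nonnegative combination of squares. ∎

### A.2 A weighted midpoint inequality

For $z\in Z\subseteq\mathbb Z_N$, let $I_Z(z)=\{a:z+a\in Z\text{ and }z-a\in Z\}$. Call $\mu$ *admissible* if it is nonnegative, has total mass at most one, and is supported on elements of order at least $q$.

**Lemma 2.** *Let $\mu$ be admissible, and let $f\ge0$ have nonempty support $Z$. Some $z\in Z$ satisfies*

$$f[z]\le q^{-\mu(I_Z(z))}\|f\|_1. \tag{12}$$

*Proof.* We may assume that $A=\operatorname{supp}\mu$ is nonempty. Fix a time $t_1>0$.

*Choice of rates.* For $\xi$ in the probability simplex on $A$, put

$$J_a(\xi)=\xi_a\int_0^{t_1}\phi_a(t)\,dt,\qquad \Lambda(\xi)=-\log\nu_{t_1}[0]\ge0.$$

These functions are continuous. Since $\partial_t\log\nu_t[0]=-\sum_a\xi_a\phi_a(t)$, we have $\sum_aJ_a=\Lambda$.

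We use the lemma of Knaster, Kuratowski, and Mazurkiewicz (1929). It states that closed sets $(V_a)_{a\in A}$ have a common point if, for every nonempty $A'\subseteq A$, the sets indexed by $A'$ cover the face spanned by $A'$. Take $V_a=\{\xi:J_a\ge\mu[a]\Lambda\}$. On the face spanned by $A'$,

$$\sum_{a\in A'}J_a=\Lambda\ge\sum_{a\in A'}\mu[a]\Lambda,$$

so the covering condition holds. Fix rates $\xi$ such that

$$J_a\ge\mu[a]\Lambda\qquad\text{for all }a\in A. \tag{13}$$

Some $a\in A$ has $\xi_a\ge1/N$. At most a fraction $1/q$ of the frequencies satisfy $ka=0$ in $\mathbb Z_N$. Averaging (11) therefore gives

$$\exp(-\Lambda)\le\frac1q+\exp\Big(-\frac{t_1}{N}\big(1-\operatorname{cs}(1)\big)\Big). \tag{14}$$

*Choice of point.* Let $u_t=\nu_t\circledast f$, which is positive on $Z$. Choose $z\in Z$ to minimize

$$U[z]=\int_0^{t_1}\log u_t[z]\,dt,$$

and write $I=I_Z(z)$. For $a\in I$, the inequality $y-1\ge\log y$ and the minimality of $z$ give

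$$\int_0^{t_1}\frac{\Delta_au_t[z]}{u_t[z]}\,dt\ \ge\ \frac{U[z+a]+U[z-a]}2-U[z]\ \ge\ 0.$$

For the other steps, convolving Lemma 1 with $f$ gives $\Delta_au_t\ge-\phi_a(t)u_t$. Now integrate $\partial_t\log u_t[z]=\sum_a\xi_a\Delta_au_t[z]/u_t[z]$ and use (13):

$$\log\frac{u_{t_1}[z]}{f[z]}\ \ge\ -\sum_{a\in A\setminus I}J_a\ =\ -\Lambda+\sum_{a\in A\cap I}J_a\ \ge\ -\Lambda+\mu(I)\Lambda.$$

On the other hand, $u_{t_1}[z]\le\nu_{t_1}[0]\|f\|_1=\exp(-\Lambda)\|f\|_1$. Hence

$$f[z]\le\exp\big(-\mu(I)\Lambda\big)\|f\|_1.$$

Since $Z$ is finite, the same $z$ is selected along some sequence $t_1\to\infty$. Passing to the limit with (14) proves (12). ∎

### A.3 Proof of Proposition 1

Set $\chi_S(s,a)=1$ if $s+a\in S$, and $\chi_S(s,a)=-1$ otherwise. We prove the following by induction on $|S|$, for all admissible $\mu$ and all real $\theta$:

$$\sum_a\mu[a]\chi_S(s,a)\ge\theta\ \text{ for every }s\in S\quad\Longrightarrow\quad|S|\ge q^\theta. \tag{15}$$

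For a probability vector $\mu$, the sum is one minus twice the exit probability. Thus (15) implies (6).

Apply Lemma 2 to the autocorrelation $f[z]=|S\cap(S+z)|$. Its support is $Z=S-S$ and its mass is $|S|^2$. We obtain $z\in Z$ such that the nonempty set $F=S\cap(S+z)$ and the set $I=I_Z(z)$ satisfy

$$|F|\le|S|^2q^{-\mu(I)}. \tag{16}$$

Fix $s\in F$ and put $s'=s-z\in S$. If both $s+a$ and $s'+a$ lie in $S$, then $s+a\in F$. In that case we also have $a\in I$, because

$$z+a=(s+a)-s',\qquad z-a=s-(s'+a).$$

Consequently, for every $a$,

$$\chi_S(s,a)+\chi_S(s',a)\le\mathbf 1_I[a]\big(1+\chi_F(s,a)\big).$$

Indeed, both sides equal two in the case just considered. Otherwise the left side is nonpositive and the right side is zero. Summing against $\mu$ yields

$$2\theta\le\mu(I)+\sum_{a\in I}\mu[a]\chi_F(s,a)\qquad\text{for every }s\in F. \tag{17}$$

If $F=S$, then (17) gives $\theta\le\mu(I)$, and (16) gives $|S|\ge q^{\mu(I)}\ge q^\theta$. This includes the base case $|S|=1$.

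Otherwise, apply the induction hypothesis to $F$ and the admissible vector $\mu\mathbf 1_I$. By (17), it gives $|F|\ge q^{2\theta-\mu(I)}$. Together with (16), this yields $|S|^2\ge q^{2\theta}$. ∎

## B Extremal Supports and Small Candidates

### B.1 Proof of Proposition 2

Every nonzero element has order at least $p$. The lower bound therefore follows from (4) and (6).

For the upper bound, we exhibit a support and a step distribution in (4). If $\alpha\sqrt{\log p}\le16$, the claimed bound is at least $1/2$. It then suffices to take $S=\{0,1\}$ with equally likely steps $\pm1$.

Otherwise, work in the subgroup of order $p$, identified with $\{0,\dots,p-1\}$. Set

$$r=\lfloor\sqrt{\log p}\rfloor,\qquad Q=\lceil p^{1/r}\rceil,\qquad m=\lfloor\alpha r\rfloor-4\ge4.$$

Write each residue with $r$ base-$Q$ digits, indexed from zero. Call a digit *free* if it differs from $0$, from $Q-1$, and from the corresponding digit of $p-1$. Let $S_0$ consist of the residues with at most $m$ free digits. Then

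$$|S_0|\le\binom rm3^rQ^m\le6^rQ^m.$$

Adding or subtracting $Q^i$ without leaving $[0,p-1]$ creates at most one free digit. This is because a carry or borrow sets a run of digits to $0$ or $Q-1$ and changes one further digit.

We claim that every $x\in S_0$ has at least $m-3$ indices $i$ for which both $x\pm Q^i$ lie in $S_0$ modulo $p$. Three cases cover all possibilities.

1. *There are exactly $m$ free digits.* Use any free position except the highest. No carry occurs, and the number of free digits does not increase. The result stays below $p-1$, since $x$ already differs from $p-1$ at a higher position.

2. *There are fewer than $m$ free digits, and $\min(x,p-1-x)\ge Q^{m-4}$.* Every $i\le m-4$ works by the observation on carries.

3. *We have $\min(x,p-1-x)<Q^{m-4}$.* For $i\le m-4$, the residue $y$ of $x\pm Q^i$ satisfies $\min(y,p-1-y)<Q^{m-3}$. Its digits in positions $m-3$ and above are those of $0$, of $p-1$, or of $p-1-Q^{m-3}$. At most one of these digits is free, so $y\in S_0$.

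Now take

$$S=S_0+\Big\{\sum_{i<r}\varepsilon_iQ^i:\varepsilon_i\in\{0,1\}\Big\}\pmod p.$$

Using $Q\le2p^{1/r}$ and $r^2\le\log p$, we obtain

$$|S|\le12^rQ^m\le24^rp^{m/r}\le p^{(m+4)/r}\le p^\alpha.$$

At every point of $S$ and for every $i$, at least one of the steps $\pm Q^i$ stays in $S$, by changing $\varepsilon_i$. By the claim, both steps stay in $S$ for at least $m-3$ indices. All these steps are nonzero modulo $p$, since $Q<p$. Choosing the index and sign uniformly gives exit probability at most

$$\frac{r-m+3}{2r}\le\frac{1-\alpha}2+\frac4r\le\frac{1-\alpha}2+\frac8{\sqrt{\log p}}.\qquad∎$$

### B.2 Proof of Proposition 3

For the upper bound, take $\mu$ uniform on $H\setminus\{0\}$ in (4), where $H$ attains $\beta(S)$. Then use $|H|/(|H|-1)\le2$.

For the lower bound, fix $\mu$. The generators of some nontrivial subgroup $H$ carry mass at least $1/\operatorname{div}(N)$. Choose $s_0\in S$ such that $S'=S\cap(s_0+H)$ has size at most $(1-\beta(S))|H|$.

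Apply Proposition 1 to $S'$, with $q=|H|$ and with $\mu$ conditioned on those generators. Some point has conditional exit probability at least

$$\frac{\log(|H|/|S'|)}{2\log|H|}\ge\frac{\beta(S)}{2\log N}.$$

A step in $H$ that exits $S'$ also exits $S$. Multiplying by the mass of the generators proves the bound. ∎

### B.3 Proof of Proposition 4

(i) Sample $M$ points independently from an optimal $\omega$ in (4). If $a\notin S-S$, every sampled point exits under $a$. There are fewer than $K^2$ other nonzero steps. For each of them, the Chernoff bound shows that fewer than $M\Gamma^\star/2$ points exit with probability at most $\exp(-M\Gamma^\star/8)\le K^{-2}$. A union bound leaves a successful sample.

(ii) For a nonempty set $T$, let $A=\bigcap_{n\in T}(n-S)$. This is the set of shifts $\tau$ with $T\subseteq S+\tau$, and $|A|\le K$. We show that, whenever $|A|\ge2$, there is a point $n$ such that $A'=A\cap(n-S)$ satisfies

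$$0\le|A'|-1\le\alpha^{1/4}(|A|-1). \tag{18}$$

Suppose first that $\alpha\ge1/4$. Fix $\tau_0\in A$ and apply Proposition 1, with $q=p$, to the uniform distribution on $\{\tau_0-\tau:\tau\in A,\ \tau\ne\tau_0\}$. For the resulting $s$, take $n=s+\tau_0$. Then $\tau_0\in A'$, and at most a fraction $(1+\alpha)/2$ of the other shifts survive. By concavity, $(1+\alpha)/2\le\alpha^{1/4}$ on $[1/4,1]$.

Suppose next that $\alpha<1/4$. Let $\mu$ be the law of $\tau'-\tau$ for a uniform ordered pair of distinct elements of $A$. Apply Lemma 2 to the indicator of $Z=A+S$. Since $|Z|\le p^{2\alpha}$, some $n\in Z$ has $\mu(I_Z(n))\le2\alpha$.

The corresponding set $A'$ is nonempty. For $\tau,\tau'\in A'$, we have $n+\tau'-\tau=\tau'+(n-\tau)\in Z$, and likewise with $\tau,\tau'$ exchanged. Therefore

$$\left(\frac{|A'|-1}{|A|-1}\right)^2\le\frac{|A'|(|A'|-1)}{|A|(|A|-1)}\le2\alpha\le\alpha^{1/2}.$$

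This proves (18) in both cases.

Start from $T=\{0\}$ and add points using (18). After at most $\lceil4\log K/\log(1/\alpha)\rceil$ additions, a single shift $\tau_0$ remains. Then $T-\tau_0$ is an anchor set. ∎

## C Recovery Stability and Its Limits

Throughout this appendix, normalize the combined filter by $\|d\|_2=1$. Define

$$\bar e_d[n]=\sum_\tau|d[\tau]|^2\,\mathbf 1\{n\in S+\tau\},\qquad
\bar R(d)=\sum_\tau|d[\tau]|^2o_\omega[\tau].$$

The eigenvalues of the quadratic form $\bar R$ are exactly the overlaps.

### C.1 Proofs of Propositions 5 and 6

The filter output is $d\circledast\tilde x_\ell$, where $\tilde x_\ell=\mathcal F^{-1}(\widehat y_\ell/\widehat g)$. These vectors are independent and Gaussian, with covariance

$$\Sigma=\operatorname{diag}(\mathbf 1_S)+\Sigma_0.$$

Here $\Sigma_0$ is circulant with eigenvalues $K/(N\rho_k)$. Thus $\|\Sigma_0\|\le\delta/2$, $1\le\|\Sigma\|\le2$, and $\operatorname{tr}\Sigma\le2K$.

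We use the Gaussian sample covariance bound of Koltchinskii and Lounici (2017). With $r=\operatorname{tr}\Sigma/\|\Sigma\|$ and $t\ge1$, it gives

$$\|\widehat\Sigma-\Sigma\|\le C\|\Sigma\|\left(\sqrt{\frac{r+t}L}+\frac{r+t}L\right)$$

with probability at least $1-\exp(-t)$. The complex case follows by stacking real and imaginary parts.

Also, $P_k=L^{-1}\sum_\ell|(\mathcal F\tilde x_\ell)[k]|^2$ is an average of independent exponential variables with mean $K(1+1/\rho_k)$. Apply Bernstein's inequality and a union bound over $k$. With probability at least $1-1/N$,

$$\|\widehat\Sigma-\operatorname{diag}(\mathbf 1_S)\|\le\delta,\qquad\max_k|P_k/K-1|\le\delta.$$

Both bounds hold deterministically when $L=\infty$.

Each $e_h[n]$ is the quadratic form of $\widehat\Sigma$ at the unit vector $(\overline{d[n-j]})_j$. Parseval's identity gives $\sum_ne_h[n]=N^{-1}\sum_k|\widehat d[k]|^2P_k$. Hence, for all $d$ and $n$,

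$$|e_h[n]-\bar e_d[n]|\le\delta,\qquad\Big|\frac1K\sum_ne_h[n]-1\Big|\le\delta. \tag{19}$$

It follows that $|KR_\omega(h)-\bar R(d)|\le2\delta/(1-\delta)\le3\delta$ for every $\omega$. The min–max formula for eigenvalues now gives the first inequality in (10).

Let $\tau^\star$ maximize the overlap. Comparing the optimal filter with the impulse at $\tau^\star$ gives $\bar R(d)\ge o_\omega[\tau^\star]-6\delta$. Therefore

$$\Gamma(\omega)\big(1-|d[\tau^\star]|^2\big)\le6\delta,$$

which proves the second inequality.

If $\Gamma(\omega)\ge24\delta$, then $|d[\tau^\star]|^2\ge3/4$ and $\delta\le1/24$. By (19), the energies are at least $3/4-\delta$ on $S+\tau^\star$ and at most $1/4+\delta$ elsewhere. This proves Proposition 5.

For Proposition 6, Propositions 1 and 4(i) supply an $M$-point candidate with margin at least $\eta/4$. Take $\delta=\eta/144$. By (10), the selected candidate has margin at least $\eta/4-12\delta=24\delta$. Its final support is therefore exact. ∎

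### C.2 Proof of Proposition 7

Put $\epsilon=1/(3\rho_0)\le1/3$. For a nonzero $a$ to be specified, choose the kernel magnitudes so that

$$1/\rho_k=\epsilon\big(2-\operatorname{cs}(ka)\big). \tag{20}$$

Then $\rho\ge\rho_0$ and $\kappa(g)\le\sqrt3$. Define

$$D(d)=\tfrac12\sum_\tau|d[\tau+a]-d[\tau]|^2\in[0,2],\qquad
\zeta=\frac KN\le\frac12,\qquad
\psi(d)=\frac{1-\bar R(d)}{1-\zeta}.$$

At $L=\infty$, Parseval's identity gives

$$e_h[n]=\bar e_d[n]+\zeta\epsilon\big(1+D(d)\big). \tag{21}$$

Consequently,

$$KR_\omega(h)=\zeta+(1-\zeta)\frac{1-\psi}{1+\epsilon+\epsilon D}.$$

Maximizing this is equivalent to minimizing $\big((1+\epsilon)\psi+\epsilon D\big)/(1+\epsilon+\epsilon D)$. The denominator lies in $[1+\epsilon,1+3\epsilon]$. Thus every maximizer $d$ and every unit trial vector $d_0$ satisfy

$$1-\bar R(d)+\epsilon D(d)\le4\big(1-\bar R(d_0)\big)+\tfrac32\epsilon D(d_0). \tag{22}$$

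Since $\omega$ is supported on $S$, we have $o_\omega[0]=1$. Choose $a\ne0$ with $o_\omega[a]=1-\Gamma(\omega)$, and take $d_0=\mathbf 1_{\{0,a\}}/\sqrt2$. Then $1-\bar R(d_0)=\Gamma(\omega)/2$ and $D(d_0)\le1/2$. The hypothesis gives $\epsilon\ge16\Gamma(\omega)$, so (22) yields $D(d)\le7/8$.

Split $d$ into its largest coordinate and a remainder of norm $v=\sqrt{\operatorname{err}(\widehat h_\omega)}$. Then

$$\tfrac18\le1-D(d)=\Re\sum_\tau d[\tau+a]\overline{d[\tau]}\le2v+v^2.$$

Hence $v^2\ge(\sqrt{9/8}-1)^2>1/300$. ∎

### C.3 Proof of Proposition 8

Use the kernel (20) with $a=1$, so that $\epsilon K\to\infty$. Since $N>2K$, the difference $K$ has a unique representation in $S-S$. The candidate $\{0,K\}$ therefore has margin $1/2$. Proposition 5 with $\delta=2/\rho_0$ proves the second row of the table.

Now let $\omega$ be uniform on $S$. Representing shifts by $|\tau|\le N/2$, we have

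$$1-\frac{|\tau|+1}K\le o_\omega[\tau]\le\max\Big\{0,\,1-\frac{|\tau|-1}K\Big\}. \tag{23}$$

In particular, the margin is at most $2/K$.

Take $d_0$ constant on $\{0,\dots,B-1\}$ and zero elsewhere, with $B=\lceil\sqrt{\epsilon K}\rceil$. Then $1-\bar R(d_0)\le B/K$ and $D(d_0)=1/B$. The right side of (22) is $O(\sqrt{\epsilon/K})=o(\epsilon)$. Hence every maximizer satisfies $\bar R(d)\to1$ and $D(d)\to0$. By Cauchy–Schwarz,

$$\|d\|_\infty^2\le\frac1N+\sum_\tau\big||d[\tau+1]|^2-|d[\tau]|^2\big|\le\frac1N+2\sqrt{2D(d)}\longrightarrow0.$$

Thus the inverse error tends to one.

By (23) and $\bar R(d)\to1$, all but $o(1)$ of the mass of $|d|^2$ lies in $|\tau|\le K/5$. The hole in $S$ removes at most $\|d\|_\infty^2$ from any row energy. Therefore $\bar e_d[n]=1-o(1)$ uniformly for $K/5\le n\le4K/5$.

Suppose the final support were $S+\tau$. By (21), the energies $e_h$ and $\bar e_d$ have the same ordering. Uniqueness of the difference $K$ gives

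$$\bar e_d[\tau]+\bar e_d[\tau+K]\le1+\|d\|_\infty^2.$$

So some selected index has $\bar e_d\le1/2+o(1)$, and every integer in $[K/5,4K/5]$ must also be selected. For large $K$, these form a run of more than $K/2$ consecutive indices. No shift of $S$ contains such a run. ∎
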